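# VARIABLE SELECTION IN QUANTILE REGRESSION WITH NON-I.I.D. ERRORS: A ONE-EIGHTH POWER LAW FOR REGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In fixed dimension, penalized quantile regression selects variables consistently even when the errors are not identically distributed. We ask how large the nonzero coefficients must be when their number $s$ grows with the sample size $n$. The conditional error densities are only assumed to be bounded, and bounded away from zero near the quantile. Call a deterministic or random design regular if its entries are bounded and some $s$ of its $d$ columns have a bounded normalized Gram matrix. For $s\le n/\log^2 n$, we prove that on every regular design, every selection method needs coefficients of order at least $s^{1/8}/\sqrt n$. On regular $\pm1$ designs it needs $s^{1/4}/\sqrt n$. The exponent $1/8$ is sharp when $s\le n^{2/5}$ and $\log d$ is at most a small power of $n$: a randomized regular design and a new estimator attain it up to logarithmic factors. This estimator is not computationally efficient. On a similar design, linear programming attains the exponent $1/4$.

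*Key words and phrases:* Design, heteroscedasticity, minimax lower bound, oracle, quantile regression, variable selection.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is most useful when the shape of the error distribution changes with the predictors. Its theory of variable selection should therefore allow for errors that are not identically distributed. Wu and Liu (2009) studied the SCAD penalty (Fan and Li, 2001) and the adaptive LASSO (Zou, 2006) for the check loss, and established oracle properties in fixed dimension. Building on Knight (1999), they also treated non-i.i.d. errors. Their conditions ask little of the design beyond convergence of its Gram matrix.

When $s$ of $d$ predictors are relevant and both numbers grow, the main question is how small the nonzero coefficients may be. With normal errors and a well-conditioned design, the answer is essentially $\sqrt{\log d/n}$ (see, e.g., Wainwright, 2009). For quantile regression, Belloni and Chernozhukov (2011) obtained the Euclidean error rate $\sqrt{s\log d/n}$ for the $L_1$ penalty. Wang, Wu and Li (2012) showed that the oracle estimator is a local SCAD solution when the signal exceeds $\max(s,\sqrt{\log d})/\sqrt n$ in order. Fan, Xue and Zou (2014) showed that local linear approximation finds it at signal strength $\sqrt{s\log d/n}$. Tan, Wang and Zhou (2022) reached $\sqrt{\log d/n}$ by smoothing the loss, assuming uniformly Lipschitz conditional densities.

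Without such smoothness, these guarantees lose a power of $s$. The published lower bounds that we know of come from the normal submodel and show no such loss. The loss could therefore be due to the proofs, to the check loss, or to a few unfavorable designs.

In this work we show that some loss is unavoidable, and we find the least possible one. No method, on any regular design, can select coefficients much smaller than $s^{1/8}/\sqrt n$. The bound holds for each design separately. For $s\le n^{2/5}$ and moderate $\log d$, we construct a randomized regular design and an estimator that attain it up to logarithmic factors. Two-level orthogonal designs, which are optimal for least squares, need at least $s^{1/4}/\sqrt n$.

The exponent arises from a trade-off. A random perturbation of the nuisance coefficients, of size $s^{-1/4}/\sqrt n$ each, cannot be detected. In a row with $k$ entries equal to $\pm1$, it moves the conditional quantile by about $\sqrt k\,s^{-1/4}/\sqrt n$. An asymmetric error density turns this random movement into bias. Sparser rows suffer less bias, but rows with at most $k$ nonzero entries carry information at most of order $nk/s$ about a typical coefficient. The two effects balance at $k=s^{3/4}$.

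Several of our tools have known origins. The lower bound uses the chi-square method for dense alternatives (Ingster and Suslina, 2003). The upper bound rests on a dimension reduction lemma for the quantile score, proved by the energy increment method of Frieze and Kannan (1999). We then approximate a nonsmooth functional by one that can be estimated without bias, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The unbiased estimator is an operator version of the Poisson estimator (Beskos et al., 2006). Large $d$ is handled by the hashing device of Charikar, Chen and Farach-Colton (2004).

Section 2 gives the model and Section 3 the main results. Section 4 describes the design and the estimators, and Section 5 concludes. All proofs are in the Supplement.

## 2. Linear quantile regression with non-i.i.d. errors

Fix $0<\tau<1$ and consider
$$
y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}
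$$
The $n\times d$ matrix $X$ with rows $x_i^T$ is deterministic, or random with a known law that does not depend on the unknown parameters. Given $X$, the errors are independent and $\epsilon_i$ has density $f(\cdot\mid x_i)$. The unknown function $f$ may depend on $x$ in any measurable way. The set $S=\{j:\beta_j\ne0\}$ has at most $s$ elements, where $s\le d$.

Let $\rho_\tau(t)=t\{\tau-1(t<0)\}$. The oracle estimator minimizes $\sum_i\rho_\tau(y_i-x_i^Tb)$ over vectors $b$ supported on $S$. A method with the oracle property must, in particular, identify $S$. We therefore study all *selectors*, that is, all possibly randomized maps from $(X,y)$ to subsets $\hat S$ of $\{1,\dots,d\}$. These include the SCAD and the adaptive LASSO with any tuning rule and any algorithm.

## 3. Asymptotic properties

Fix $\kappa\ge2/\min(\tau,1-\tau)$. We use two conditions.

**(i) Errors.** For every $x$, we have $\int_{-\infty}^0f(t\mid x)\,dt=\tau$. Moreover, $f(t\mid x)\le\kappa$ for all $t$, and $f(t\mid x)\ge1/\kappa$ for $|t|\le1/\kappa$.

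**(ii) Design.** There is a nonrandom set $A$ of $s$ columns such that, with probability at least $0.99$,
$$
\max_{i\le n,\,j\in A}|x_{ij}|\le M,\qquad \lambda_{\max}(X_A^TX_A/n)\le\kappa .
$$

We call a design *regular* if its entries lie in $[-1,1]$ and (ii) holds with $M=1$. Normal designs with bounded covariance eigenvalues satisfy (ii), for $s\le n$ and suitable $\kappa$, with $M$ of order $\sqrt{\log n}$.

The *selection threshold* $\delta^*(X)$ is the infimum of those $\delta$ for which some selector has $P(\hat S=S)\ge2/3$ whenever (i) holds, $|S|\le s$ and $\min_{j\in S}|\beta_j|\ge\delta$. The selector may use $\tau$, $\kappa$, $s$ and $\delta$.

Throughout, $c$ and $C$ are positive constants depending only on $\tau$ and $\kappa$, and $n$ exceeds a constant of the same kind. We write $\ell=\log(nd)$.

### 3.1 A lower bound for every design

Rows of small norm play a special role. Define
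$$
I(k)=\frac1s\,E\sum_{i=1}^n\|x_{iA}\|^2\,1(\|x_{iA}\|^2<k),
$$
and note that $I(k)\le nk/s$.

**Theorem 1 (Lower bound).** *Let $4\le s\le n/\log^2n$, and let $X$ satisfy Condition (ii) with $1\le M\le s^{1/4}$. For every $k\in[2M^2,M^2s]$,*
$$
\delta^*(X)\ge c\min\left\{\frac{\sqrt k}{Ms^{1/4}\sqrt n},\ \frac1{\sqrt{I(k)}}\right\}. \tag{3.1}
$$
*In particular:*

*(a) $\delta^*(X)\ge c\,s^{1/8}/\sqrt{Mn}$.*

*(b) If all entries of $X$ are $\pm1$, then $\delta^*(X)\ge c\,s^{1/4}/\sqrt n$.*

**Remark 1.** The proof applies even when $S\subset A$ is known and only one coefficient is in doubt. Hence, on a regular design with $s\to\infty$, no estimator is root-$n$ consistent uniformly over coefficients and over the class (i). This includes ordinary quantile regression on $A$.

**Remark 2.** The densities in the proof are infinitely differentiable near zero, so they satisfy the local linearity requirement (N2) of Wu and Liu (2009). Their derivatives are not uniformly bounded. A loss remains under a uniform Hölder condition near zero with any exponent $\eta<1$. In that class, for $M=1$, (3.1) holds with its first term raised to the power $1+\eta$. Take $s=n^\gamma$ with $2\eta/(1+\eta)<\gamma<1$, and $k=sn^{-\varepsilon}$ with $\varepsilon$ small. The threshold of every regular design then exceeds $n^{-1/2}$ by a power of $n$.

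### 3.2 Attaining the bound

The next theorem needs no lower bound on the nonzero coefficients. It allows $d$ to be much larger than $n$.

**Theorem 2 (Upper bound).** *There is a constant $C$ such that the following holds when $s\le n^{2/5}$ and $\ell^C\le n$. The randomized design of Section 4.1 with $q=p^{-1/4}$ is regular, and there is an estimator $\hat\beta$ with*
$$
P\left(\|\hat\beta-\beta\|_\infty\le \ell^C\,\frac{s^{1/8}}{\sqrt n}\right)\ge1-\frac1n
$$
*for every $\beta$ with $|S|\le s$ and every $f$ satisfying Condition (i).*

**Corollary 1 (Optimal threshold and oracle property).** *Under the conditions of Theorem 2, with $s\ge4$,*
$$
c\,\frac{s^{1/8}}{\sqrt n}\ \le\ \inf_{X\ \mathrm{regular}}\delta^*(X)\ \le\ 3\ell^C\,\frac{s^{1/8}}{\sqrt n}.
$$
*Suppose the design is that of Theorem 2 and all nonzero coefficients are at least the right-hand side in absolute value. Then thresholding $\hat\beta$ and refitting gives the oracle estimator with probability at least $1-1/n$.*

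A simpler estimator attains the exponent $1/4$ over almost the whole range of $s$.

**Theorem 3 (Linear programming).** *There is a constant $C$ such that the following holds when $s\ell^C\le n$. The randomized design of Section 4.1 with $q=p^{-1/2}$ is regular. Under Condition (i), for every $\beta$ with $|S|\le s$, the polynomial-time estimator of Section 4.2 satisfies $\|\hat\beta-\beta\|_\infty\le\ell^Cs^{1/4}/\sqrt n$ with probability at least $1-1/n$.*

## 4. Algorithms

### 4.1 The design

Put $p=\lceil s\ell\rceil$, $L=\lceil16\ell\rceil$ and $N=2\lfloor n/(2L)\rfloor$. A *base matrix* is an $N\times p$ matrix with independent entries and two kinds of rows.

- Half of the rows are *dense*. Their entries are $N(0,1/(9\ell))$ variables clipped to $[-1,1]$.
- The other half are *sparse*. Their entries equal $1$ or $-1$ with probability $q/2$ each, and $0$ otherwise.

The design consists of $L$ independent blocks, and any remaining rows are zero. For each block, draw a base matrix $Z$ and a uniformly random map $\pi:\{1,\dots,d\}\to\{1,\dots,p\}$. Column $j$ of the block is column $\pi(j)$ of $Z$.

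Each block is then a quantile regression on $Z$ with the $p$ coefficients $\sum_{j:\pi(j)=k}\beta_j$, $k\le p$. We estimate these coefficients within each block. The final $\hat\beta_j$ is the median, over the blocks, of the estimate with index $\pi(j)$. In the rest of this section we work within one block and write $\beta\in\mathbb R^p$ for its coefficient vector.

### 4.2 A linear programming estimator

Compute the ordinary regression quantile $b^0$ from the dense rows. To estimate $\beta_j$, keep the sparse rows with $x_{ij}=1$ and take the sample $\tau$-quantile of
$$
y_i-\sum_{k\ne j}x_{ik}b^0_k .
$$
Up to logarithms, the noise is $(nq)^{-1/2}$ and the bias is at most $\sqrt{qp/n}$. These balance at $q=p^{-1/2}$.

### 4.3 The optimal estimator

To reduce the bias further, we avoid substituting an estimate for the nuisance coefficients. Instead we use the dense rows to write $\beta\approx\xi+a\theta$. Here the vector $\xi$ and the scalar $a$ are known, and $\theta$ is the mean of an observable score. Smooth functions of $\theta$ can then be estimated without bias.

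Let
$$
r_m=n^{-1/2}p^{(4-m)/8},\qquad m=0,1,2,3 .
$$
Thus $r_0$ is the error of the ordinary regression quantile and $r_3$ is the target. Errors below are stated up to logarithms.

> **Algorithm 1.**
>
> 1. From part of the dense rows, compute a regression quantile. Fit a model satisfying (i) to the increments of the empirical score around it.
> 2. Twice, reduce the fitted score to a map that is rotationally symmetric outside a smaller subspace, and use fresh data to locate $\beta$ up to that symmetry. This gives $\beta=\xi+a\theta$ with error $r_2$.
> 3. If $\beta$ is farther than about $r_1$ from the axis of symmetry, perform a third reduction, which lowers the error to $r_3$. Replace $\theta$ by a sample mean and stop.
> 4. Otherwise $\beta$ is known within $r_1$. On that small ball, learn the distribution function of the residuals in the sparse rows with $x_j=1$. Estimate its value at the true nuisance coefficients through $\xi+a\theta$, and solve for $\beta_j$.

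Lemma 6 and the proof of Theorem 2 specify these steps fully.

## 5. Discussion

Under Condition (i), non-i.i.d. errors raise the selection threshold of every regular design by a power of $s$. For $s\le n^{2/5}$ the least possible exponent is $1/8$, while every orthogonal $\pm1$ design has exponent at least $1/4$. Good conditioning of the Gram matrix therefore does not determine how well variables can be selected.

Our results have several limits. The logarithmic factors are not optimized. For $s>n^{2/5}$, Theorems 1 and 3 leave the best exponent between $1/8$ and $1/4$. The upper bounds use randomized designs, with $f$ fixed before the randomization. We do not know whether the exponent $1/8$ can be attained in polynomial time, or what the best exponent is without the eigenvalue bound in (ii).

## Supplement

Write $\sigma=n^{-1/2}$. The notation $a\lesssim b$ means $a\le\ell^Cb$, and $\tilde O(b)$ is a quantity of norm $\lesssim b$. These bounds are deterministic, so the algorithm may use them as radii. Only finitely many exponents occur, and the constant in Theorems 2 and 3 is taken large compared with all of them.

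"With high probability" means with probability tending to one, uniformly in $\beta$ and $f$. All optimizations need only be approximate. They may be carried out over countable dense sets, which ensures measurability. The standard concentration inequalities used below are in Vershynin (2018).

**Lemma 1 (Reduction to one block).** *Under the conditions of Theorem 2 or 3, the design is regular. Suppose that, on the base matrix, each given coefficient can be estimated within $\delta$ with high probability. Then the medians of Section 4.1 satisfy $P(\|\hat\beta-\beta\|_\infty\le\delta)\ge1-1/n$.*

*Proof.* Let $\nu$ be the average variance of the entries of $Z$, so that $c/\ell\le\nu\le1/2$. Each half of $Z$ has i.i.d. centered sub-Gaussian rows. Hence $\|Z^TZ/N-\nu I\|\le C\sqrt{p/N}=o(\nu)$ in all blocks, with high probability.

Fix any set $A$ of $s$ columns. For $j\in A$, count the pairs consisting of a block and a column $j'\in A\setminus\{j\}$ with $\pi(j')=\pi(j)$. The count is binomial with mean at most $L/\ell$. It exceeds $L/2$ with probability at most $(2e/\ell)^{L/2}$. By a union bound and Gershgorin's theorem, the eigenvalues of $X_A^TX_A/n$ lie in $[\nu/3,2\nu]$ with high probability. So the design is regular.

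In a given block, the coefficient with index $\pi(j)$ equals $\beta_j$ except with probability $s/p\le1/\ell$. Each block thus estimates $\beta_j$ within $\delta$ with probability at least $3/4$, independently of the others. By Hoeffding's inequality, the median fails with probability at most $e^{-L/8}\le(nd)^{-2}$. Sum over $j$. □

**Lemma 2 (Increments of the empirical score).** *Let $(x_i,y_i)$, $i\le m$, be i.i.d., where $m,p\le n$, $x\in\mathbb R^p$, $E\|x\|^2\le p$, and the conditional density of $y$ is at most $\kappa$. Let $g(x)$ have sub-Gaussian norm at most $C$. Fix $t_*$, $b_*$ and $R\le1$, and suppose that $E(x^Tv)^2\le w^2$ for $\|v\|\le R$. With probability at least $1-e^{-p\ell}$, the sample mean of*
$$
g(x)\big[1\{y\le t+x^T(b_*+v)\}-1\{y\le t+x^Tb_*\}\big]
$$
*is within $\tilde O(\sqrt{wp/m}+p/m)$ of its expectation, uniformly over $|t-t_*|\le1$ and $\|v\|\le R$.*

*Proof.* The $k$-th absolute moment of the displayed variable is at most $\kappa E(|g|^k|x^Tv|)\le C^kk!\,w$. Bernstein's inequality and a union bound give the claim on an $n^{-2}$-net of the pairs $(t,v)$, which has at most $e^{Cp\ell}$ points.

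Moving to the nearest net point changes the variable by at most $|g|$ times a sum of two indicators. Each indicator restricts $y$ to an interval of length $2n^{-2}(1+\|x\|)$ determined by $x$ and the net point. These envelopes obey the same moment bound with $w=C/n$. A second application of Bernstein's inequality bounds their sample and population means by $\tilde O(p/m)$. □

The next two lemmas concern the population score. Let $z\sim N(0,I_p)$ and let $f(t\mid z)$ satisfy (i). For a subspace $V$, let $P_V$ and $P_V^\perp$ be the orthogonal projections on $V$ and $V^\perp$. Let $f_V(t\mid z)$ be obtained from $f$ by integrating out $P_V^\perp z$. It also satisfies (i). Define
$$
G_V(v)=E\Big[z\int_0^{z^Tv}f_V(t\mid z)\,dt\Big],\qquad B_V(v)=Ef_V(z^Tv\mid z),
$$
and write $G=G_{\mathbb R^p}$. Let $\mathcal O_V$ be the group of orthogonal maps that fix $V$ pointwise. Put $\Pi_V(v)=(P_Vv,\|P_V^\perp v\|)$ and
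$$
\Delta_V(v,v')=\min_{O\in\mathcal O_V}\|v-Ov'\|=\|\Pi_V(v)-\Pi_V(v')\| .
$$

**Lemma 3 (Symmetry).** *For all $v$ and all $O\in\mathcal O_V$,*
$$
G_V(Ov)=OG_V(v),\qquad P_V^\perp G_V(v)=B_V(v)P_V^\perp v. \tag{S.1}
$$
*There is a constant $c_*>0$ such that, for $\|v\|,\|v'\|\le c_*$, we have $c\le B_V(v)\le\kappa$ and*
$$
\Delta_V(v,v')\le C\Delta_V\big(G_V(v),G_V(v')\big), \tag{S.2}
$$
$$
\Big\|v-v'-\frac{G_V(v)-G_V(v')}{B_V(v')}\Big\|\le C\Delta_V(v,v'). \tag{S.3}
$$

*Proof.* The first identity in (S.1) follows from the substitution $z\mapsto Oz$. The second is Gaussian integration by parts in $P_V^\perp z$, on which $f_V(t\mid z)$ does not depend.

By (i), $G_V$ is $\kappa$-Lipschitz. For small $c_*$, the event $\mathcal A=\{|z^Tv|\le1/\kappa,\ |z^Tv'|\le1/\kappa\}$ has probability close to one. This gives the bounds on $B_V$. Using the Cauchy–Schwarz inequality on $\mathcal A^c$, it also gives
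$$
(v-v')^T\{G_V(v)-G_V(v')\}\ge\kappa^{-1}E\big[\{z^T(v-v')\}^21_{\mathcal A}\big]\ge c\|v-v'\|^2 . \tag{S.4}
$$
Hence $\|G_V(v)-OG_V(v')\|\ge c\|v-Ov'\|$ for all $O\in\mathcal O_V$, which is (S.2).

Finally, choose $O$ attaining $\Delta_V(v,v')$. By (S.1), $G_V(Ov')-G_V(v')=B_V(v')(Ov'-v')$. The vector in (S.3) therefore equals
$$
v-Ov'-\{G_V(v)-G_V(Ov')\}/B_V(v'),
$$
and the Lipschitz bound completes the proof. □

The following lemma is the main step. It shows that an arbitrary dependence of $f$ on $z$ affects the score through only a few directions.

**Lemma 4 (Dimension reduction).** *Let $V$ be a subspace, $v_0\in\mathbb R^p$, $R>0$ and $K$ a positive integer. There are a subspace $W\subset V$ with $\dim W\le2K$ and a vector $\gamma$ such that*
$$
\|G_V(v)-G_W(v)-\gamma\|\le CR/\sqrt K\qquad\text{whenever }\Delta_V(v,v_0)\le R .
$$

*Proof.* We consider only subspaces $W$ with $P_Vv_0\in W\subset V$. Let $\mathcal F_W$ be the $\sigma$-field generated by $P_Wz$ and $P_V^\perp z$. Since $z^Tv_0$ is $\mathcal F_W$-measurable,
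$$
g_W(t):=f_W(z^Tv_0+t\mid z)=E\{g_V(t)\mid\mathcal F_W\}. \tag{S.5}
$$
Put $D_W=G_V-G_W$. Taking expectations in (S.5) at $t=0$ gives $B_W(v_0)=B_V(v_0)$. By (S.1), it follows that $D_W(v_0)\in V$. Also $D_W(Ov)=OD_W(v)$ for $O\in\mathcal O_V$. With $\gamma=D_W(v_0)$, it is therefore enough to bound
$$
e(W)=\max_{\|v-v_0\|\le R}\|D_W(v)-D_W(v_0)\| .
$$

Define the energy
$$
\mathcal E(W)=E\int_{\mathbb R}\frac{g_W(t)^2}{1+t^2/R^2}\,dt\le CR .
$$
Let $v$ attain $e(W)$, and let $u$ be a unit vector with $u^T\{D_W(v)-D_W(v_0)\}=e(W)$. Set $W'=W+\mathrm{span}(P_Vu,P_Vv)$ and $Y=z^T(v-v_0)$. Both $u^Tz$ and $Y$ are $\mathcal F_{W'}$-measurable, so
$$
e(W)=E\Big[u^Tz\int_0^Y\{g_{W'}(t)-g_W(t)\}\,dt\Big].
$$
By (S.5), $g_{W'}(t)-g_W(t)$ is orthogonal to $g_W(t)$. The Cauchy–Schwarz inequality now yields
$$
e(W)^2\le\{\mathcal E(W')-\mathcal E(W)\}\;E\Big[(u^Tz)^2\Big(|Y|+\frac{|Y|^3}{3R^2}\Big)\Big]\le CR\{\mathcal E(W')-\mathcal E(W)\}.
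$$
Start from $\mathrm{span}(P_Vv_0)$ and apply $W\mapsto W'$ a total of $K$ times. The energy increments sum to at most $CR$. One of the first $K$ subspaces therefore has $e(W)^2\le CR^2/K$, and its dimension is at most $2K-1$. □

In Lemmas 5 and 6, $\beta\in\mathbb R^p$ is the coefficient vector of one block. With high probability no dense entry is clipped. By coupling, we may treat the dense rows as $z_i^T/(3\sqrt\ell)$ with $z_i\sim N(0,I_p)$. In the two proofs we absorb the factor $3\sqrt\ell$ into $\beta$, which does not affect bounds of the form $\lesssim$.

**Lemma 5 (Initial estimator).** *The regression quantile $b^0$ computed from a fixed fraction of the dense rows satisfies $\|b^0-\beta\|\lesssim r_0$ with high probability.*

*Proof.* Let $m$ be the number of rows used and let $R=\ell\sqrt{p/m}$, which tends to zero. The function $E\{\rho_\tau(\epsilon-z^Tv)-\rho_\tau(\epsilon)\}$ has gradient $G(v)$. By (S.4), it is at least $cR^2$ on $\|v\|=R$. By symmetrization and contraction, the expected maximal deviation of its sample version over $\|v\|\le R$ is at most $CR\sqrt{p/m}=CR^2/\ell$. With high probability the sample version is therefore positive on the sphere. Convexity gives $\|b^0-\beta\|\le R$. □

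Given $b^0$, a fresh dense observation provides the score $\zeta=z\{\tau-1(y\le x^Tb^0)\}$. Write $\theta=E\zeta$, and note that $E\zeta\zeta^T\preceq I$.

**Lemma 6 (Affine representation).** *Assume the conditions of Theorem 2. Leaving a fixed fraction of the dense rows unused, one can compute $b^0$, a vector $\xi$ and a scalar $0<a\lesssim1$, and announce one of the following two statements. The announced statement is true with high probability.*

*(A) $\|\beta-\xi-a\theta\|\lesssim r_3$.*

*(B) $\|\beta-\xi-a\theta\|\lesssim r_2$, and $\|\beta-b^1\|\lesssim r_1$ for a computed point $b^1$.*

*Proof.* Split the dense rows into nine nearly equal folds, and leave the last unused. The first gives $b^0$, with $\|b^0-\beta\|\le R\lesssim r_0$.

*Step 1: fitting the score.* On the second fold, let $H_n(b)$ be the sample mean of $z\{1(y\le z^Tb)-1(y\le z^Tb^0)\}$. Its expectation is
$$
H(b)=G(b-\beta)-G(b^0-\beta),\qquad\text{and}\qquad H(\beta)=\theta .
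$$
Apply Lemma 2 with $g=u^Tz$, for $u$ in a $1/2$-net of the unit sphere. Since $p^{5/2}\lesssim n$,
$$
\sup_{\|b-b^0\|\le R}\|H_n(b)-H(b)\|\lesssim(p/n)^{3/4}\lesssim r_3 .
$$
Consider all pairs $(\tilde\beta,\tilde f)$ with $\|\tilde\beta-b^0\|\le R$ and $\tilde f$ satisfying (i). Choose one whose function $H$ minimizes this uniform distance to $H_n$, up to $r_3$. The true pair is a candidate, so the fitted and true functions differ by $\tilde O(r_3)$ at $b=\beta$.

From now on, $G_V$ and $B_V$ are built from the known density $\tilde f$. Put $v=\beta-\tilde\beta$, so that $\|v\|\le2R$. We have shown that
$$
\theta=G_{V_m}(v)+\gamma_m+\tilde O(r_3), \tag{S.6}
$$
$$
\Delta_{V_m}(v,v_m)\lesssim r_m \tag{S.7}
$$
hold for $m=0$, with $V_0=\mathbb R^p$, $v_0=0$ and $\gamma_0=-G_{V_0}(b^0-\tilde\beta)$.

*Step 2: one reduction.* Suppose that (S.6) and (S.7) hold for some $m\le2$, with known $V_m$, $v_m$ and $\gamma_m$. Apply Lemma 4 to $V_m$ and $v_m$, with the radius in (S.7) and $K=\lceil(r_m/r_3)^2\rceil$. We obtain a known subspace $W=V_{m+1}\subset V_m$ and a known vector $\gamma_{m+1}$ for which (S.6) holds at $m+1$. Moreover, $\sigma\sqrt{\dim W}\le Cr_{m+1}$.

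Let $T$ and $T'$ be the sample means of $\zeta-\gamma_{m+1}$ on two fresh folds. Given the earlier folds, they are independent, with mean $\mu=\theta-\gamma_{m+1}$ and covariance matrices of norm $\lesssim\sigma^2$. Put $t=\|P_W^\perp\mu\|$ and $Q=T^TP_W^\perp T'$. Then $EQ=t^2$ and $\mathrm{Var}(Q)\lesssim\sigma^2t^2+\sigma^4p$. Note that $\sigma^2\sqrt p=r_2^2=r_1r_3$. By Chebyshev's inequality, with high probability,
$$
\|P_W(T-\mu)\|\lesssim r_{m+1},\qquad |Q-t^2|\lesssim\sigma t+r_2^2 .
$$
Treating $t\le r_2$ and $t>r_2$ separately, we get $|\sqrt{Q_+}-t|\lesssim\sigma+\min(r_2,r_1r_3/t)$.

Let $v_{m+1}$ minimize $\|\Pi_W(G_W(v'))-(P_WT,\sqrt{Q_+})\|$ over $\|v'\|\le2R$. Comparing with the candidate $v$, and using (S.6) and (S.2), we find
$$
\Delta_{V_{m+1}}(v,v_{m+1})\lesssim r_{m+1}+\min(r_2,r_1r_3/t). \tag{S.8}
$$
Consequently (S.7) holds for $m=1$ and $m=2$, and (S.6) holds for all $m\le3$.

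*Step 3: the two cases.* Whenever (S.6) and (S.7) both hold, (S.3) gives $\beta=\xi+a\theta+\tilde O(r_m)$, where
$$
a=1/B_{V_m}(v_m),\qquad \xi=\tilde\beta+v_m-a\{\gamma_m+G_{V_m}(v_m)\}.
$$
Let $C_1$ be a large constant. Suppose first that $\|P_{V_2}^\perp v_2\|\le\ell^{C_1}r_1$. We announce (B), using $m=2$ and $b^1=\tilde\beta+P_{V_2}v_2$. The statement follows from (S.7).

Otherwise we perform the third reduction. By (S.6), (S.1), the inclusion $V_3\subset V_2$ and (S.7), its value of $t$ satisfies
$$
t\ge c\|P_{V_3}^\perp v\|-\tilde O(r_3)\ge c\|P_{V_2}^\perp v_2\|-\tilde O(r_2)\ge r_1 .
$$
The last step holds for large $C_1$, on which the error terms do not depend. Then (S.8) gives (S.7) for $m=3$, and we announce (A). □

**Lemma 7 (Removing the plug-in bias).** *Let $u\in\{-1,0,1\}^p$ have independent symmetric entries, each nonzero with probability at most $q=p^{-1/4}$. For each value of $u$, let $F_u$ be a known $\kappa$-Lipschitz distribution function. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. with mean $\theta$ and $\Sigma=E\zeta\zeta^T\preceq I$. Let $J$ be an independent Poisson variable with mean $m$, and let $a>0$. There is a statistic $U$, based on $\zeta_1,\dots,\zeta_J$ and not depending on their law, such that*
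$$
E\{U-E_uF_u(au^T\theta)\}^2\le Ca^2p^{1/4}/m .
$$

*Proof.* Put $h=ap^{1/8}/\sqrt m$. The density proportional to $\{\sin(t/4)/t\}^4$ has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Let $\Phi_u$ be the convolution of $F_u$ with this density at scale $h$. Then $\|\Phi_u-F_u\|_\infty\le Ch$ and $\|\Phi_u'\|_\infty\le\kappa$.

By Bernstein's inequality for band-limited functions, differentiation $\partial$ has norm at most $1/h$ on bounded functions with spectrum in $[-1/h,1/h]$. Hence $\|\Phi_u^{(k)}\|_\infty\le\kappa h^{1-k}$ for $k\ge1$, and $e^{t\partial}$ acts as translation by $t$. Define
$$
U_u=\Big[\prod_{i=1}^J\Big(1+\frac{a\,u^T\zeta_i}{m}\,\partial\Big)\Phi_u\Big](0),\qquad U=E_uU_u .
$$
For i.i.d. commuting operators $T_i$ with $E\|T_1\|<\infty$, we have $E\prod_{i\le J}T_i=\exp\{m(ET_1-1)\}$. Thus $EU_u=\Phi_u(au^T\theta)$, and the bias of $U$ is at most $Ch$.

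Now apply the same identity to the function $\Phi_u(t)\Phi_{u'}(t')$ of two variables. The exponent becomes $au^T\theta\,\partial+au'^T\theta\,\partial'+(a^2/m)u^T\Sigma u'\,\partial\partial'$. Therefore
$$
\mathrm{Cov}(U_u,U_{u'})=\sum_{k\ge1}\frac{(a^2u^T\Sigma u'/m)^k}{k!}\,\Phi_u^{(k)}(au^T\theta)\,\Phi_{u'}^{(k)}(au'^T\theta).
$$
Since $a^2/(mh^2)=q$, it follows that $\mathrm{Var}(U)\le\kappa^2h^2E\exp(q|u^T\Sigma u'|)$, where $u'$ is an independent copy of $u$.

It remains to bound the last expectation by a constant. By symmetry, it is at most
$$
2E\prod_{k=1}^p\big[1+q\{\cosh(q(\Sigma u)_k)-1\}\big].
$$
If $\|\Sigma u\|_\infty\le2/q$, the product is at most $\exp(q^3\|u\|^2)$, because $\cosh t-1\le t^2$ for $|t|\le2$. The mean of this bound is at most $\exp(2pq^4)=e^2$. By Hoeffding's inequality, the opposite event has probability at most $2pe^{-2\sqrt p}$. On it, the product is at most $\exp(q^2\|\Sigma u\|^2/2)\le e^{\sqrt p/2}$. Both contributions are bounded. □

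**Proof of Theorem 1.** Choose $j\in A$ with $E\sum_ix_{ij}^21(\|x_{iA}\|^2<k)\le I(k)$. By Condition (ii) and Markov's inequality, with probability at least $0.98$ the bounds in (ii) hold and
$$
\sum_ix_{ij}^2\,1(\|x_{iA}\|^2<k)\le100\,I(k).
$$
Call such a matrix $X$ *good*. Split $x_A$ into $w=x_j$ and the vector $z$ of its other $s-1$ entries. For small constants $c_1$ and $c_2$, set
$$
\varsigma^2=\frac{c_1}{n\sqrt s},\qquad \delta=c_2\min\Big\{\frac{\varsigma\sqrt k}{M},\frac1{\sqrt{I(k)}}\Big\},\qquad h_x=\varsigma\|z\| .
$$
If $\|x_A\|_\infty\le M$, then $h_x$ and $\delta|w|$ are at most $1/\log n$. Call $x$ *heavy* if $\|x_A\|_\infty\le M$ and $\|x_A\|^2\ge k$. For heavy $x$ we have $\|z\|^2\ge k/2$, so $\delta|w|/h_x\le\sqrt2c_2$.

*The null model.* Fix a smooth, compactly supported function $\Lambda\ge0$, not identically zero, with $\Lambda(0)=0$ and $|\Lambda'|\le1$. Let $g\sim N(0,1)$. For heavy $x$, define
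$$
\phi_x(t)=t-\alpha_xh_x\Lambda(t/h_x),\qquad \alpha_x=\frac{\delta w/h_x}{E\Lambda(\delta w/h_x+g)} .
$$
For other $x$, let $\phi_x(t)=t$. If $c_2$ is small, then $|\alpha_x|\le1/2$. By construction,
$$
E\phi_x(\delta w+h_xg)=0\quad\text{for heavy }x. \tag{S.9}
$$
Let $y'=y-\sum_{l\in A\setminus\{j\}}x_l$. Under the null model, $y'$ has density $\phi_x'$ on $[-\tau,1-\tau]$, and hence distribution function $\tau+\phi_x$ there. This is model (2.1), with $\beta_l=1$ on $A\setminus\{j\}$ and all other coefficients zero. Condition (i) holds.

*The alternatives.* Draw $b\sim N(0,\varsigma^2I_{s-1})$ independently of $X$, and put $m_x=\delta w+z^Tb$. Let $c_3=\min(\tau,1-\tau)/4$, and let $D_x(b)$ be $-\phi_x(m_x)$ clipped to $[-c_3,c_3]$. Give $y'$ the density
$$
\phi_x'+D_x(b)\psi,\qquad \psi=\frac2\tau\,1_{[-\tau,-\tau/2]}-\frac2{1-\tau}\,1_{[(1-\tau)/2,\,1-\tau]}, \tag{S.10}
$$
on $[-\tau,1-\tau]$. Since $\phi_x'=1$ on the support of $\psi$, this density lies between $1/2$ and $3/2$.

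If $|m_x|\le c_3/2$, no clipping occurs. The distribution function at $m_x$ is then $\tau+\phi_x(m_x)+D_x(b)=\tau$. For the remaining $x$, replace (S.10) by the uniform density on $[m_x-\tau,m_x+1-\tau]$. The result is model (2.1) under Condition (i), with $\beta_j=\delta$ and coefficients $1+b_l$ on $A\setminus\{j\}$.

For good $X$, the replacement affects some observed row with probability at most $2ne^{-c\log^2n}=o(1)$. Also $\|b\|_\infty\le1/2$ with probability $1-o(1)$, and then all nonzero coefficients are at least $\delta$. We may therefore compute with (S.10), at a cost of $o(1)$.

*The chi-square distance.* Condition on a good $X$. Write $D(b)=(D_{x_i}(b))_{i\le n}$ and $\bar D=ED(b)$. Clipping changes each coordinate of $\bar D$ by at most $e^{-c\log^2n}$. Without clipping, heavy rows contribute zero by (S.9), and the other rows contribute $-\delta x_{ij}$. Hence
$$
\|\bar D\|^2\le100c_2^2+o(1).
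$$
The map $b\mapsto D(b)$ is Lipschitz with constant $\tfrac32\sqrt{\kappa n}$. Put $\nu=\tfrac94\kappa n\varsigma^2=\tfrac94\kappa c_1/\sqrt s$. By Gaussian concentration and Jensen's inequality,
$$
Ee^{u^T\{D(b)-\bar D\}}\le e^{\nu\|u\|^2/2}\quad\text{for all }u,\qquad \|D(b)-\bar D\|^2\le\nu(\|b/\varsigma\|^2+s).
$$
Let $b'$ be an independent copy of $b$, and let $C_\psi=\int\psi^2$. The chi-square distance between the mixture over $b$ and the null model satisfies
$$
\begin{aligned}
1+\chi^2&=E\prod_i\{1+C_\psi D_{x_i}(b)D_{x_i}(b')\}\le E\exp\{C_\psi D(b)^TD(b')\}\\
&\le E\exp\{C_\psi D(b)^T\bar D+C_\psi^2\nu\|D(b)\|^2/2\}\\
&\le\exp\{C\|\bar D\|^2+C\nu^2s\}.
\end{aligned}
$$
The last line uses the Cauchy–Schwarz inequality, the two preceding bounds, and the moment generating function of the chi-square variable $\|b/\varsigma\|^2$. Since $\nu^2s\le Cc_1^2$, small $c_1$ and $c_2$ give $\chi^2\le0.01$.

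Averaging over $X$, the total variation distance between the null model and the mixture is at most $0.05+0.02+o(1)$. A selector that succeeds with probability $2/3$ at signal strength $\delta$ would force this distance to be at least $1/3-o(1)$, through the event $\{j\in\hat S\}$. Hence $\delta^*(X)\ge\delta$, which is (3.1).

Part (a) follows by taking $k=Ms^{3/4}$. Part (b) follows by taking $M=1$ and $k=s$, for which $I(k)=0$.

For Remark 2, take $M=1$ and replace $\varsigma\sqrt k$ by $(\varsigma\sqrt k)^{1+\eta}$ in the definition of $\delta$. The Hölder seminorm of $\phi'_x$ is then at most $C\delta/h_x^{1+\eta}\le Cc_2$ for heavy $x$, and zero for other $x$. The rest of the proof is unchanged. □

**Proof of Theorem 2.** We have $r_3\lesssim s^{1/8}/\sqrt n$. By Lemma 1, it suffices to estimate a given coefficient $\beta_j$ of one block within $\tilde O(r_3)$, with high probability.

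Apply Lemma 6. In case (A), let $\bar\zeta$ be the mean score on the unused dense rows. Then $\xi_j+a\bar\zeta_j=\beta_j+\tilde O(r_3+\sigma)$, as required.

In case (B), let $R_1\lesssim r_1$ be the bound on $\|\beta-b^1\|$. Keep the sparse rows with $x_j=1$. With high probability their number $n_j$ satisfies $1/n_j\lesssim1/(nq)$. Let $u$ denote such a row with its $j$-th entry set to zero, and define
$$
\Gamma(t,b)=P(y\le t+u^Tb\mid x_j=1)=E_uF_u(t+u^Tb).
$$
Here $F_u$ is the conditional distribution function of $y$, which is $\kappa$-Lipschitz. By Condition (i),
$$
|t-\beta_j|/\kappa\le|\Gamma(t,\beta)-\tau|\le\kappa|t-\beta_j|\qquad\text{for }|t-\beta_j|\le1/\kappa. \tag{S.11}
$$

Let $\Gamma_n$ be the sample version of $\Gamma$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $\Gamma_n(\cdot,\beta)$. Apply Lemma 2 to the increments in $b$, with $g=1$ and $w=2\sqrt qR_1$. Uniformly over $|t-b_j^1|\le R_1$ and $\|b-b^1\|\le R_1$, we obtain
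$$
|\Gamma_n-\Gamma|\lesssim\frac1{\sqrt{nq}}+\Big(\frac{\sqrt q\,r_1p}{nq}\Big)^{1/2}+\frac p{nq}
=r_3\big\{1+(\sigma p^{5/4})^{1/2}+\sigma p^{9/8}\big\}\lesssim r_3 .
$$
The last step uses $p^{5/2}\lesssim n$.

Choose $\kappa$-Lipschitz distribution functions $\tilde F_u$ for which $E_u\tilde F_u(t+u^Tb)$ is uniformly closest to $\Gamma_n$ on this region, up to $r_3$. The true family is a candidate, and the region contains $b=\beta$. Hence, for $|t-b^1_j|\le R_1$,
$$
\Gamma(t,\beta)=E_u\tilde F_u(t+u^T\beta)+\tilde O(r_3).
$$
By Lemma 6, $E_u|u^T(\beta-\xi-a\theta)|\lesssim\sqrt q\,r_2=r_3$. It follows that
$$
\Gamma(t,\beta)=E_u\tilde F_u(t+u^T\xi+au^T\theta)+\tilde O(r_3). \tag{S.12}
$$

Divide the unused dense rows into $L$ groups of equal size $2m$, so that $1/m\lesssim1/n$. For fixed $t$, apply Lemma 7 in each group to the known functions $\tilde F_u(t+u^T\xi+\cdot)$. The Poisson count exceeds the group size with probability $o(1)$, and in that case we return zero. By Chebyshev's inequality and (S.12), each group estimates $\Gamma(t,\beta)$ within $\tilde O(r_3)$ with probability at least $3/4$. The median $\hat\Gamma(t)$ of the group estimates fails to do so with probability at most $n^{-2}$.

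Thus $\hat\Gamma(t)=\Gamma(t,\beta)+\tilde O(r_3)$ simultaneously on a grid of spacing $\sigma$ in $[b_j^1-R_1,b_j^1+R_1]$, with high probability. Let $\hat\beta_j$ be a grid point minimizing $|\hat\Gamma(t)-\tau|$. Some grid point lies within $\sigma$ of $\beta_j$. So (S.11) gives $|\hat\beta_j-\beta_j|\lesssim r_3$. □

**Proof of Theorem 3.** Define $\Gamma$ as above, now with $q=p^{-1/2}$. By Lemma 5,
$$
\sup_t|\Gamma(t,b^0)-\Gamma(t,\beta)|\le\kappa\sqrt q\,\|b^0-\beta\|\lesssim r_2 .
$$
The sparse rows are independent of $b^0$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\sup_t|\Gamma_n(t,b^0)-\Gamma(t,b^0)|\lesssim(nq)^{-1/2}=r_2$ with high probability. By (S.11) and monotonicity, the sample quantile of Section 4.2 is within $\tilde O(r_2)$ of $\beta_j$. Since $r_2\lesssim s^{1/4}/\sqrt n$, Lemma 1 completes the proof. □

**Proof of Corollary 1.** The lower bound is Theorem 1(a) with $M=1$. For the upper bound, select the indices with $|\hat\beta_j|>\ell^Cs^{1/8}/\sqrt n$. On the event in Theorem 2, the selected set is exactly $S$. Minimizing the check loss over that set then gives the oracle estimator. □
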